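# Measurement Noise in Lead–Lag Kernels: Long Gaussian Autoregressions and Brownian Motion on GL(N)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potters, Bouchaud and Laloux traced the frequency dependence of correlations to a kernel of lagged cross-influences, and left open how it should be cleaned. We determine its measurement noise when $N$ Gaussian series of length $n$ are fitted by least squares with $p$ cyclic lags, for $q=Np/n$ below and bounded away from one. The true kernel may be dense and non-symmetric. We assume that it is uniformly stable, that its memory is $o(p/\log^2p)$, that the innovation covariance is well conditioned, and that $N\gg\log n\log p$. We prove three results. (a) In operator norm, the fitted filter is asymptotically the true filter multiplied by a Brownian motion on $GL_N$ at time $-\log(1-q)$, up to a unitary twist of the driving noise at non-zero frequency. (b) The noise on the implied covariance matrix is therefore free log-normal rather than Marčenko–Pastur. The in-sample and out-of-sample variances of a Markowitz portfolio are $(1-q)^2$ and $1-2\log(1-q)$ times the true minimum. (c) The data suffice to approach the best continuous cleaning of the eigenvalues of this matrix, and the best cleaning of the kernel by polynomials of fixed degree with bounded coefficients.

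## I. Lagged cross-influences: the problem and the main result

Take $N$ assets whose returns $r_t\in\mathbb R^N$ are recorded at every tick, and let them influence one another with a delay:
$$r_t=\sum_{j\ge1}K_jr_{t-j}+D^{1/2}\xi_t .\tag{1}$$
The $\xi_t$ are independent standard Gaussian vectors, and $r_t$ is the stationary solution. Write
$$A(z)=1-\sum_{j\ge1}K_jz^j=\sum_{j\ge0}A_jz^j,\qquad A(z)^{-1}=\sum_{j\ge0}\Psi_jz^j\quad(|z|\le1).$$
The covariance matrix at the frequency $z$, with $|z|=1$, is $S(z)=A(z)^{-1}DA(z)^{-*}$. The covariance per tick of returns over long horizons is $C=S(1)$. This is the discrete form of the model used in [1] to explain how correlations build up with the time scale.

Given $r_1,\dots,r_n$, one estimates the kernel by minimising
$$\sum_{t=1}^n\Big|r_t-\sum_{j=1}^p\hat K_jr_{t-j}\Big|^2 .\tag{2}$$
Indices in (2) are taken modulo $n$, as in a fit on Fourier frequencies. The data themselves are not periodic. Let $\hat D$ be the covariance of the residuals, normalised by $n$, and build $\hat A,\hat S,\hat C$ from $\hat K_j$ and $\hat D$. Put
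$$q=\frac{Np}{n},\qquad\gamma=-\log(1-q).$$
If the record were cut into $T=n/p$ returns over $p$ ticks, $q$ would be the familiar ratio $N/T$. For $T$ independent Gaussian returns the noise is a Wishart matrix, and the in-sample and out-of-sample variances of an optimised portfolio are $1-q$ and $1/(1-q)$ times the true minimum [1, 2]. Matrix cleaning rests on this description of the noise. To clean the influence kernel, as proposed at the end of [1], one needs its counterpart for (2).

The classical theory of long autoregressions, due to Berk [3] and to Lewis and Reinsel [4], has $N$ fixed and $p^3/n\to0$. The error is then small and Gaussian. For large $N$, spectral laws are known for a fixed number of lagged covariance matrices [5] and for smoothed periodograms [6]. Loubaton [7] treated the Gram matrix of the regressors for white noise with $Np\asymp n$, but its spectrum does not determine $\hat A$. Closest to us are Bykhovskaya and Gorin [8], who study cointegration tests with $N\asymp n$, a fixed number of lags, and a kernel that is zero or of small rank. We know of no earlier description of $\hat A$ or $\hat S$ when $N$ and $p$ grow with $q$ of order one.

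We assume that, for some $M\ge2$ and $\ell\ge1$,
$$\begin{gathered}\|D\|,\ \|D^{-1}\|\le M,\qquad q\le1-1/M,\qquad p\ge2,\\ \sum_{j\ge1}\big(\|K_j\|+\|\Psi_j\|\big)\le M,\qquad\sum_{j\ge1}\sqrt j\,\big(\|K_j\|+\|\Psi_j\|\big)\le\sqrt\ell ,\end{gathered}\tag{3}$$
where $\|\cdot\|$ is the operator norm. The number $\ell$ measures the memory. For instance, if $\sum\|K_j\|$ stays below a constant smaller than one and $K_j=0$ for $j>j_0$, one can take $\ell=O(j_0)$. No sparsity, rank or commutation condition is imposed. Our small parameters are
$$\eta=\sqrt{\ell/p}+\frac{\log n}{N},\qquad\varepsilon=\eta\log p .$$

Let $W_s$ be a real $N\times N$ matrix of independent Brownian motions of variance $s/N$, and let $B_s$ be an adapted process of unitary matrices. We call the Itô solution of
$$dG_s=dW_s\,B_s\,G_s,\qquad G_0=1,\tag{4}$$
a *twisted Brownian motion*. If $B$ is real, $\int dW\,B$ is a copy of $W$ by Lévy's theorem, and $G$ is the usual Brownian motion on $GL_N(\mathbb R)$. The twist will drop out of all our limiting formulas.

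**Theorem 1.** *Assume (3). There are constants $c,L>0$, depending only on $M$, such that the following holds if $\varepsilon\le c$. For each $z$ on the unit circle there is, on an extension of the probability space, a twisted Brownian motion $G$ such that, with probability at least $1-1/n$, the minimiser of (2) is unique and*
$$\big\|\hat A(z)-D^{1/2}G_\gamma D^{-1/2}A(z)\big\|\le L\varepsilon,\qquad\big\|\hat D-(1-q)D\big\|\le L\varepsilon .\tag{5}$$
*For $z=\pm1$, $G$ is the usual Brownian motion on $GL_N(\mathbb R)$.*

The noise is thus multiplicative, and its law does not depend on the kernel. One would not guess this by treating the $n$ vectors of regressors as independent. For white noise, that shortcut predicts an additive Gaussian error with entries of variance $q/(N(1-q))$. It has the right variance, but it would make $\hat A(z)$ nearly singular for $q>1/2$. In fact $G_\gamma^{-1}$ stays bounded for every $q<1$.

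Sections II to V prove Theorem 1. Sections VI and VII turn to eigenvalues, risk and cleaning.

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$. In Sections II to V, the constants in $\lesssim$ and $O(\cdot)$ depend only on $M$, and matrix errors are in operator norm. Taking $c$ small forces $p$ and $N/\log n$ to be large. We use $O(n^5)$ probabilistic estimates, each failing with probability $O(n^{-10})$, and say that they hold *with high probability*. The fit commutes with linear changes of variables, so in the proof we take $D=1$, at the cost of changing the constants.

## II. Least squares and orthogonal polynomials

Let $\mathcal P_d$ denote the polynomials of degree at most $d$ whose coefficients are complex $N\times N$ matrices or, when we say so, rows of length $N$. The norms $\|Q\|_1,\|Q\|_2,\|Q\|_\infty$ are those of $z\mapsto\|Q(z)\|$ for the uniform probability on the circle. A *Toeplitz form* is an expression
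$$\omega(P,Q)=\sum_{j,k}P_j\Gamma_{j-k}Q_k^*,$$
with real matrices $\Gamma_m$. Let $\|\omega\|_\star$ be the supremum of $|\omega(P,Q)|$ over rows in $\mathcal P_{4p}$ with $\|P\|_2=\|Q\|_2=1$.

Let $U$ be the cyclic lag, acting on the right of $N\times n$ data matrices, and set
$$Q[X]=n^{-1/2}\sum_kQ_kXU^k .$$
Let $\|X\|_\star$ be the supremum of $|Q[X]|$ over the same rows. This is a seminorm, and $\|HXU^j\|_\star\le\|H\|\,\|X\|_\star$. The form $P[X]\,Q[X']^*$ is Toeplitz, with norm at most $\|X\|_\star\|X'\|_\star$.

**Lemma 1.** *For $P,Q\in\mathcal P_{2p}$, one has $\|\omega(P,Q)\|\le3\|\omega\|_\star\|P\|_\infty\|Q\|_1$.*

*Proof.* For $d\le4p$ let $\sigma_d(w)=\sum_{|m|<d}(1-|m|/d)\Gamma_mw^{-m}$. If $u,v$ are unit rows and $e(z)=d^{-1/2}\sum_{j<d}(\bar wz)^j$, then $u\sigma_d(w)v^*=\omega(ue,ve)$. Hence $\|\sigma_d\|_\infty\le\|\omega\|_\star$. The de la Vallée Poussin mean $\sigma=2\sigma_{4p}-\sigma_{2p}$ has coefficients $\Gamma_m$ for $|m|\le2p$, so $\omega(P,Q)=\int P\sigma Q^*$. ∎

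Now let $\omega$ be Hermitian and positive definite on the rows of $\mathcal P_d$. The Levinson–Whittle, or Szegő, recursion starts from $f_0=b_0=\omega(1,1)^{-1/2}$. With $\alpha_k=\omega(f_k,zb_k)$, it reads
$$\begin{aligned}f_{k+1}&=(1-\alpha_k\alpha_k^*)^{-1/2}(f_k-\alpha_kzb_k),\\ b_{k+1}&=(1-\alpha_k^*\alpha_k)^{-1/2}(zb_k-\alpha_k^*f_k).\end{aligned}\tag{6}$$
The $\alpha_k$ are the partial autocorrelation matrices. We use the following standard facts, valid for $k\le d$; see [9] and [10, Sec. 3].

- The $b_k$ are orthonormal. The polynomial $f_k$ is normalised, is orthogonal to $z\mathcal P_{k-1}$, and is invertible on the closed disc. Positive definiteness extends to $\mathcal P_{k+1}$ if $\|\alpha_k\|<1$.
- For $P,Q\in\mathcal P_k$,
$$\omega(P,Q)=\int P\,(f_k^*f_k)^{-1}Q^* .\tag{7}$$
- For $Q\in\mathcal P_k$ one has $\omega(Q,\Phi_w)=Q(w)$, where $\Phi_w\in\mathcal P_k$ is the Christoffel–Darboux kernel
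$$\Phi_w(z)=\frac{f_k(w)^*f_k(z)-\bar wz\,b_k(w)^*b_k(z)}{1-\bar wz}.\tag{8}$$

By (8), $b_kf_k^{-1}$ is unitary on the circle. Also, $F_k=\Phi_0=f_k(0)^*f_k$ is the unique solution in $\mathcal P_k$ of
$$\omega(F_k,Q)=Q(0)^*\qquad(Q\in\mathcal P_k).\tag{9}$$
When $\omega(P,Q)=P[X]Q[X]^*$ and $X$ holds the returns, the normal equations of (2) say that the solution for $k=p$ is $\hat D^{-1}\hat A$.

An approximate solution of (9) is close to the exact one at every frequency, with only a logarithmic loss.

**Lemma 2.** *Let $\omega$ be positive definite on $\mathcal P_p$, with $\|\omega(1,1)\|\lesssim1$, and let $F$ solve (9) for $k=p$. Then $\omega(Q,Q)\gtrsim\|F\|_\infty^{-2}\|Q\|_2^2$ for rows $Q\in\mathcal P_p$. If $\tilde F\in\mathcal P_p$ satisfies $\|\omega(\tilde F,Q)-Q(0)^*\|\le\delta\|Q\|_1$ for all $Q\in\mathcal P_p$, then*
$$\|F-\tilde F\|_\infty\lesssim\delta\,\|F\|_\infty^2\log p .$$

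*Proof.* The residual covariance $F(0)^{-1}=(f_p(0)^*f_p(0))^{-1}$ is at most $\omega(1,1)$. Hence $\|b_p\|_\infty=\|f_p\|_\infty\lesssim\|F\|_\infty$, and (7) gives the first claim.

For $|w|=1$, the numerator in (8) has degree at most $p+1$ and vanishes at $z=w$. Bernstein's inequality for polynomials gives $\|\Phi_w(z)\|\lesssim\|F\|_\infty^2\min(p,|z-w|^{-1})$. Thus $\|\Phi_w\|_1\lesssim\|F\|_\infty^2\log p$. Finally, $\tilde F(w)-F(w)=\omega(\tilde F,\Phi_w)-\Phi_w(0)^*$. ∎

## III. A random lag operator

We begin with white noise, $\Xi=(\xi_1,\dots,\xi_n)$, and call its form $\omega_U$. Following an idea of Bykhovskaya and Gorin [8], we replace the lag by a random rotation.

Draw, independently of the data, a Haar matrix from the component of $O(n)$ containing $U$. It has the same real eigenvalues as $U$. Its other eigenvalues are $e^{\pm i\theta_j}$, with $0<\theta_1<\theta_2<\dots<\pi$. The number of angles below $\theta$ is distributed as a sum of independent Bernoulli variables, with mean $n\theta/2\pi+O(1)$ and variance $O(\log n)$ [11, Secs. 2, 3 and 5]. The Bernstein tail bound therefore gives, with high probability,
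$$\max_j|\theta_j-2\pi j/n|\lesssim\frac{\log n}{n}.$$
Define $V$ by changing the angle of $U$ in its $j$th invariant plane from $2\pi j/n$ to $\theta_j$. Then $U=Ve^\Theta$, where $\Theta$ commutes with $V$ and $\|\Theta\|\lesssim\log n/n$. Define $Q[\Xi]_V$ and $\omega_V$ with $V$ in place of $U$.

The two forms stay close although the number of lags is large. The argument is the classical one for nonharmonic Fourier series [12]. Expanding $U^k=V^ke^{k\Theta}$ gives
$$Q[\Xi]-Q[\Xi]_V=\sum_{m\ge1}\big((z\partial_z)^mQ\big)[\Xi]_V\,\frac{\Theta^m}{m!}.$$
On rows of $\mathcal P_{4p}$ the operator $z\partial_z$ has norm $4p$, and $p\|\Theta\|\lesssim\log n/N$. Consequently
$$\|\omega_U-\omega_V\|_\star\lesssim\frac{\log n}{N}\,\|\omega_V\|_\star .\tag{10}$$

From now on $f_k,b_k,\alpha_k,F_k$ refer to $\omega_V$. Put $p'=p+\lfloor p/2M\rfloor$ and $m_k=n-kN$. For $k\le p'$ we have $m_k\ge n/2M\ge2N$.

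The next lemma is the real block version of results of Killip and Nenciu [13] and of Gamboa and Rouault [14].

**Lemma 3.** *Almost surely $\omega_V$ is positive definite on $\mathcal P_{p'}$. The matrices $f_0,\alpha_0,\dots,\alpha_{p'-1}$ are independent, and $\alpha_k$ is distributed as the $N\times N$ corner of a Haar matrix in $O(m_k)$.*

*Proof.* The form depends only on the matrices $\Xi V^m\Xi^T$. Since $\Xi$ is invariant under right rotations, we may compute their law with $V$ Haar distributed on its component and independent of $\Xi$.

Let $\mathcal K_k\subset\mathbb R^n$ be spanned by the rows of $\Xi,\Xi V,\dots,\Xi V^k$, and let $\mathcal K_{-1}=0$. Condition on $\Xi$ and on the restriction of $V$ to $\mathcal K_{k-1}$. This determines $\alpha_0,\dots,\alpha_{k-1}$ and the orthonormal frames
$$b_k[\Xi]_V\subset\mathcal K_{k-1}^\perp,\qquad f_k[\Xi]_V\subset(\mathcal K_{k-1}V)^\perp .$$
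By induction, the rest of $V$ is a uniform isometry, of prescribed orientation, between these two spaces of dimension $m_k$. Thus $b_k[\Xi]_VV$ is a uniform $N$-frame in the second space. Its matrix of scalar products with $f_k[\Xi]_V$ is $\alpha_k$, which therefore has the stated conditional law.

Since $m_k\ge2N$, we have $\|\alpha_k\|<1$ almost surely. Revealing the new frame reveals $V$ on $\mathcal K_k$ and leaves the remaining isometry uniform. This continues the induction. ∎

## IV. Dynamics of the filter as lags are added

Each new lag multiplies the filter by a matrix close to the identity, so a diffusion should appear. In the scalar case such limits of the Szegő recursion are well known [15]. Here we need errors that do not grow with $N$.

**Proposition 4.** *Fix $z$ on the unit circle. There is a twisted Brownian motion $G$, real if $z=\pm1$, such that with high probability $\sup_{s\le\gamma}\|G_s^{\pm1}\|\lesssim1$ and, for all $k,l\le p'$,*
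$$\|f_k^{\pm1}\|_\infty\lesssim1,\qquad\|F_k-F_l\|_\infty\lesssim\sqrt{|k-l|/p},\tag{11}$$
$$f_p(0)=e^{\gamma/2}+O(\eta),\qquad f_p(z)=e^{\gamma/2}G_\gamma+O(\eta).\tag{12}$$

*Proof.* **A martingale bound.** Call a random matrix $Y$ *$y$-small* if
$$\mathbb E\exp\operatorname{Re}(u^*Yv)\le\exp(y^2|u|^2|v|^2/N)\qquad(u,v\in\mathbb C^N).$$
Suppose that each $Y_k$ is $y$-small given the past, and that $H,H'$ are predictable with norms at most one. Then, with probability at least $1-e^{-N}$ each,
$$\Big\|\sum_{k<m}H_kY_kH_k'\Big\|\lesssim y\sqrt m,\qquad\sup_{s'\le s}\Big\|\int_0^{s'}H\,dW\,H'\Big\|\lesssim\sqrt s .\tag{13}$$
Indeed, for fixed unit vectors $u,v$, the exponential supermartingale bounds the probability that $\operatorname{Re}u^*(\cdots)v$ exceeds $x$ times the right-hand side by $e^{-Nx^2/4}$. A union bound over two $1/4$-nets of the sphere, each with at most $9^{2N}$ points, gives (13). When $H,H'$ are bounded only with high probability, we stop them when the bound fails.

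**One step.** Put $s_k=\sum_{i<k}N/m_i$. Then $s_{k+1}-s_k\lesssim1/p$ and $s_p\le\gamma\le s_{p+1}$. The increment $w_k=W_{s_{k+1}}-W_{s_k}$ has entries of variance $1/m_k$. Let $w_k'$ be an independent $N\times(m_k-N)$ Gaussian matrix with the same entry variance, revealed at time $s_{k+1}$. By Lemma 3, we may extend the probability space so that $W$ and the $w_k'$ are independent of $f_0$ and
$$\alpha_k=(w_kw_k^T+w_k'w_k'^T)^{-1/2}w_k .$$
We use the filtration generated by $f_0$, $W$ and the $w_k'$. Standard Gaussian estimates show that, with high probability, $f_0=1+O(p^{-1/2})$ and all the following events $\Omega_k$ occur:
$$\|w_k\|+\|w_kw_k^T+w_k'w_k'^T-1\|\lesssim p^{-1/2},\qquad|\operatorname{tr}w_kw_k^T-N/m_k|\lesssim\eta/p .$$
With $\rho_k=(1-\alpha_k\alpha_k^T)^{-1/2}$, set
$$Y_k=(\rho_k-\operatorname{tr}\rho_k)1_{\Omega_k},\qquad Y_k'=(\alpha_k-w_k)1_{\Omega_k}.$$
Both matrices have norm $O(1/p)$ and are independent of the past. The first is symmetric and traceless, and its law is invariant under orthogonal conjugation. The law of the second is invariant under orthogonal multiplication on the right. Both therefore average to zero under these actions of $SO(N)$.

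A centred 1-Lipschitz function on $SO(N)$ is sub-Gaussian with variance parameter $O(1/N)$ [16, Sec. 4.4]. Hence $Y_k$ and $Y_k'$ are $O(1/p)$-small. Clearly $w_k$ is $O(p^{-1/2})$-small.

For $|z|=1$ or $z=0$, define
$$P_k=e^{-s_k/2}f_k(z),\qquad B_k=-zb_k(z)f_k(z)^{-1}.$$
The matrix $B_k$ is unitary on the circle, real at $z=\pm1$, and zero at $z=0$. On $\Omega_k$ we have $\operatorname{tr}\rho_k=1+N/2m_k+O(\eta/p)$. The recursion (6), which reads $f_{k+1}=\rho_k(1+\alpha_kB_k)f_k$, becomes
$$P_{k+1}=(1+w_kB_k+J_k)P_k,\qquad J_k=Y_k+Y_k'B_k+O(\eta/p).\tag{14}$$
For $|z|=1$, let $G$ solve (4) with $B_s=B_k$ on $[s_k,s_{k+1})$.

**Boundedness.** Fix a unit vector $v$ and put $u_k=P_kv/|P_kv|$. By (14),
$$\log|P_{k+1}v|-\log|P_kv|=\operatorname{Re}(u_k^*w_kB_ku_k)+O(1/p).$$
The first terms are conditionally centred Gaussians, with total variance $O(1/N)$. Their partial sums exceed $x$ with probability at most $e^{-c'Nx^2}$. A net argument gives $\max_k\|P_k\|\lesssim1$.

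The same argument applies to $P_k^{-*}$, whose step is $1-B_k^*w_k^T+O(1/p)$. By Itô's formula it also applies to $G$ and $G^{-*}$, since
$$dG^{-1}=-G^{-1}dW\,B+N^{-1}G^{-1}B^TB\,ds .\tag{15}$$
Now (13) and (14) give $\|P_k-P_l\|\lesssim\sqrt{|k-l|/p}$.

Apply these bounds at $0$ and at $n^2$ equally spaced points of the circle. All polynomials involved have degree less than $n$, so Bernstein's inequality extends the bounds to the whole circle. This proves (11). At $z=0$, summing (14) and using (13) gives $P_p=P_0+O(\eta)$. This is the first half of (12).

**Comparison with $G$.** For $s_k\le s<s_{k+1}$ put $k(s)=k$ and $\bar P_s=(1+(W_s-W_{s_k})B_k)P_k$. This process jumps by $J_kP_k$ at $s_{k+1}$. By (15) and Itô's product rule,
$$G_{s_p}^{-1}P_p-P_0=\int_0^{s_p}G^{-1}\big(dW\,B-N^{-1}B^TB\,ds\big)\big(P_{k(s)}-\bar P_s\big)+\sum_{k<p}G_{s_{k+1}}^{-1}J_kP_k .\tag{16}$$
By (13), both $P_{k(s)}-\bar P_s$ and $G_{s_{k+1}}^{-1}-G_{s_k}^{-1}$ are $O(p^{-1/2})$. The integral is therefore $O(p^{-1/2})$, again by (13).

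In the sum, replacing $G_{s_{k+1}}^{-1}$ by $G_{s_k}^{-1}$ costs $O(p^{-1/2})$. The terms containing $Y_k$ and $Y_k'$ then form martingales, of size $O(p^{-1/2})$ by (13). The remaining terms total $O(\eta)$. Since $G_\gamma-G_{s_p}=O(p^{-1/2})$, we obtain (12). ∎

By (7) and (11), $\omega_V$ is bounded on the rows of $\mathcal P_p$. Cutting a row of $\mathcal P_{4p}$ into four blocks gives $\|\omega_V\|_\star\lesssim1$. With (10), we conclude that
$$\|\Xi\|_\star\lesssim1,\qquad\|\omega_U-\omega_V\|_\star\lesssim\eta .\tag{17}$$

## V. The case of a non-trivial true kernel

Let $X$ now hold the actual returns $r_t=\sum_j\Psi_j\xi_{t-j}$. Its periodic version $X^\circ=\sum_j\Psi_j\Xi U^j$ satisfies
$$\|X^\circ\|_\star\lesssim1,\qquad\sum_jA_jX^\circ U^j=\Xi .$$

We first check that the ends of the sample do not matter. We have $X-X^\circ=\sum_j\Psi_jE_j$, where $E_j$ has columns $e_t=\xi_{t-j}-\xi_{(t-j)\bmod n}$, with residues in $\{1,\dots,n\}$. Exactly $\min(j,n)$ of these columns are non-zero, and they are independent Gaussian vectors of covariance $2$. Parseval's identity gives
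$$\|E_j\|_\star\le n^{-1/2}\max_{z^n=1}\Big|\sum_te_tz^t\Big| .$$
The $L^N$ norm of this random variable is $O(n^{1/N}\sqrt{jN/n})=O(\sqrt{j/p})$. By the inequalities of Minkowski and Markov, with high probability
$$\|X-X^\circ\|_\star\le\sum_j\|\Psi_j\|\,\|E_j\|_\star\lesssim\eta .\tag{18}$$

One expects the solution of the normal equations for $X$ to be close to $F_pA$. This is not in $\mathcal P_p$, so we use instead
$$\tilde F=\sum_{j=0}^pF_{p-j}A_jz^j\in\mathcal P_p .$$
By (3) and (11), $\|\tilde F-F_pA\|_\infty\lesssim\eta$. We claim that
$$\big\|\tilde F[X]\,Q[X]^*-Q(0)^*\big\|\lesssim\eta\|Q\|_1\qquad(Q\in\mathcal P_p).\tag{19}$$

By (18) and Lemma 1, we may replace $X$ by $X^\circ$. Next,
$$\tilde F[X^\circ]-F_p[\Xi]=\sum_{j\le p}(F_{p-j}-F_p)[A_jX^\circ U^j]-\sum_{j>p}F_p[A_jX^\circ U^j].$$
After multiplication by $Q[X^\circ]^*$, the $j$th term is $O(\|A_j\|\sqrt{j/p}\,\|Q\|_1)$, by Lemma 1 and (11). These errors sum to $O(\eta\|Q\|_1)$. We are left with
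$$F_p[\Xi]\,Q[X^\circ]^*=\sum_{l\ge0}\omega_U(F_p,Q\Psi_lz^l).$$
The $l$th term equals $F_p[\Xi]\,Q[\Psi_l\Xi U^l]^*$, which is $O(\|\Psi_l\|\,\|Q\|_1)$ by Lemma 1. Since $p'-p\gtrsim p$, the terms with $l>p'-p$ contribute $O(\eta\|Q\|_1)$.

In each remaining term, replace $F_p$ by $F_{p+l}$ and $\omega_U$ by $\omega_V$. By Lemma 1, (11) and (17), this costs $O\big((\sqrt{l/p}+\eta)\|\Psi_l\|\,\|Q\|_1\big)$. Finally, by (9), $\omega_V(F_{p+l},Q\Psi_lz^l)$ equals $Q(0)^*$ for $l=0$ and vanishes otherwise. This proves (19).

Lemma 2 requires a prior bound on the exact solution, which we obtain by continuity. Define forms $\omega_\lambda$ and polynomials $\tilde F_\lambda$ for $-1\le\lambda\le1$ as follows.

- For $\lambda\le0$, take $\omega_\lambda=|\lambda|\omega_V+(1-|\lambda|)\omega_U$ and $\tilde F_\lambda=F_p$.
- For $\lambda\ge0$, take the form of $X$ and the polynomial $\tilde F$, with $\Psi_j,A_j$ replaced by $\lambda^j\Psi_j,\lambda^jA_j$.

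This is a continuous path from $\omega_V$ to the form of the data. On the event where (11), (17) and (18) hold, the bound (19) is valid along the whole path. For $\lambda\le0$ it follows from Lemma 1 and (17). For $\lambda\ge0$ the factors $\lambda^j$ only decrease the sums above. Moreover $\|\omega_\lambda(1,1)\|\lesssim1$, and $\|\tilde F_\lambda\|_\infty\le L_0$ for a constant $L_0$.

Let $I$ be the set of $\lambda$ for which $\omega_\lambda$ is positive definite on $\mathcal P_p$ and its solution $F^{(\lambda)}$ of (9) has $\|F^{(\lambda)}\|_\infty\le L_0+1$. It contains $-1$. It is closed, because Lemma 2 bounds $\omega_\lambda$ from below uniformly on $I$. It is open when $c$ is small, because Lemma 2 gives $\|F^{(\lambda)}-\tilde F_\lambda\|_\infty\lesssim\varepsilon$ on $I$. Hence $I=[-1,1]$.

The fit is therefore unique, and
$$\hat D^{-1}\hat A=F_pA+O(\varepsilon)$$
on the circle. By the maximum principle, the same holds at $0$. By (12), $F_p(0)=e^\gamma+O(\eta)$ and $F_p(z)=e^\gamma G_\gamma+O(\eta)$. Evaluating first at $0$ and then at $z$ gives (5). Theorem 1 is proved. ∎

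## VI. The noise band and the risk of optimised portfolios

From here on we consider a sequence of models satisfying (3), with $M$ fixed, $\varepsilon\to0$, and $q$ tending to a limit in $(0,1)$ that we also call $q$. The frequency $z$ may vary along the sequence, and we write $S=S(z)$ and $\hat S=\hat S(z)$. Limits are in probability.

For a Hermitian matrix $H$ put $\psi_H(\zeta)=\operatorname{tr}H(\zeta-H)^{-1}$. The $S$-transform of its spectral law is $(1+x)/(x\psi_H^{-1}(x))$. Let $\Lambda_q$ be the *free log-normal law* with $S$-transform $(1-q)^{2x}$. Biane [17] showed that its support is $[\lambda_-,\lambda_+]$, where, in our normalisation,
$$\lambda_\pm=\big(1+\gamma\pm\sqrt{\gamma^2+2\gamma}\big)\exp\big(-\gamma\pm\sqrt{\gamma^2+2\gamma}\big).$$
The link between this law and matrix Brownian motion is known [17–19]. We derive what we need directly, so as to include the twist.

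Given deterministic predicted gains $g\ne0$, the Markowitz portfolio of unit gain built from $\hat C$ is $\pi=\hat C^{-1}g/(g^T\hat C^{-1}g)$. As in [1], its risks are compared through
$$R_{\rm in}^2=\pi^T\hat C\pi,\qquad R_{\rm out}^2=\pi^TC\pi,\qquad R_{\rm true}^2=1/(g^TC^{-1}g).$$

**Theorem 2.** *In this regime the following statements hold.*

*(a) For $|\zeta_0|$ larger than a constant depending on $M$, put $\zeta=\zeta_0e^{2\gamma\psi_S(\zeta_0)}$. For deterministic unit vectors $u,v$,*
$$u^*\hat S(\zeta-\hat S)^{-1}v-u^*S(\zeta_0-S)^{-1}v\to0 .\tag{20}$$
*The same holds for normalised traces against deterministic matrices of bounded norm. If the spectral law of $S$ tends to $\nu$, that of $\hat S$ tends to the free product $\nu\boxtimes\Lambda_q$.*

*(b) The smallest and largest eigenvalues of $C^{-1}\hat C$ tend to $\lambda_-$ and $\lambda_+$.*

*(c) The risks satisfy*
$$\frac{R_{\rm in}^2}{R_{\rm true}^2}\to(1-q)^2,\qquad\frac{R_{\rm out}^2}{R_{\rm true}^2}\to1+2\log\frac1{1-q}.\tag{21}$$

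*Proof.* Write $d\widetilde W=dW\,B$. For any adapted matrix $H$, the Itô rules are
$$d\widetilde W\,H\,d\widetilde W^*=d\widetilde W^*H\,d\widetilde W=\operatorname{tr}H\,ds,\qquad d\widetilde W\,H\,d\widetilde W=O(\|H\|/N)\,ds .\tag{22}$$
We stop $G$ when its bounds in Proposition 4 fail. Matrix elements and normalised traces of the stochastic integrals below then have variance $O(1/N)$.

(a) Put $Z_s=e^{-s/2}A(z)^{-1}D^{1/2}G_s^{-1}$ and $\Sigma_s=Z_sZ_s^*$. Then $\Sigma_0=S$, and Theorem 1 gives $\Sigma_\gamma=\hat S+O(\varepsilon)$. By (15) and (22),
$$d\Sigma=-Z(d\widetilde W+d\widetilde W^*)Z^*+O(1/N)\,ds .$$
Let $\psi=\psi_S(\zeta_0)$, $\zeta_s=\zeta_0e^{2s\psi}$ and $T_s=\Sigma_s(\zeta_s-\Sigma_s)^{-1}$. For large $|\zeta_0|$ we have $|\zeta_s|\ge2\|\Sigma_s\|$. By (22), the drift of $T_s$ is
$$2\zeta_s(\operatorname{tr}T_s-\psi)\,\Sigma_s(\zeta_s-\Sigma_s)^{-2}+O(1/N).$$
Since $\operatorname{tr}T_0=\psi$, Gronwall's lemma gives $\sup_s|\operatorname{tr}T_s-\psi|\to0$. The drift thus tends to zero in norm. This proves (20) and its version for traces, with bounds independent of $\zeta_0$. In particular $\psi_{\hat S}(\zeta)-\psi_S(\zeta_0)\to0$, so the limiting $S$-transform is multiplied by $e^{-2\gamma x}$.

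(b) Take $z=1$, $H_0=D^{-1/2}A(1)$ and $\Pi_s=G_s^TG_s$. Then
$$C^{-1}=H_0^TH_0,\qquad\hat C^{-1}=e^\gamma H_0^T\Pi_\gamma H_0+O(\varepsilon).\tag{23}$$
Up to $O(\varepsilon)$, the eigenvalues of $C^{-1}\hat C$ are those of $e^{-\gamma}\Pi_\gamma^{-1}$. Their law tends to $\Lambda_q$, by the argument in (a) with $Z_0=1$. It remains to exclude outliers.

Let $G^{(m)}$ be the Euler approximation of $G_\gamma$ with a large fixed number $m$ of equal steps. The estimate of (16), with $J_k=0$, gives $\|G_\gamma-G^{(m)}\|\lesssim m^{-1/2}$ with probability tending to one. The matrix $G^{(m)}$ is a fixed polynomial in independent real Gaussian matrices. By Schultz's strong convergence theorem [20], its singular values have a limiting law, and the extreme ones tend to the edges of that law.

By Weyl's inequality, corresponding singular values of $G_\gamma$ and $G^{(m)}$ differ by $O(m^{-1/2})$. So do the quantiles, and hence the edges, of the two limiting laws. Let $m\to\infty$.

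(c) By (22), the limits $\mu_k$ of $\operatorname{tr}\Pi_s^k$ obey $\mu_1'=\mu_1$ and $\mu_2'=2\mu_2+2\mu_1^2$. Thus $\mu_1=e^s$ and $\mu_2=(1+2s)e^{2s}$. The law of $\Pi_\gamma$ is invariant under orthogonal conjugation, so $v^T\Pi_\gamma^kv/|v|^2\to\mu_k(\gamma)$ for $v=H_0g$. By (23), the ratios in (21) tend to $e^{-\gamma}/\mu_1$ and $\mu_2/\mu_1^2$. ∎

For a sample covariance matrix, the relation corresponding to (a) is $\zeta=\zeta_0(1+q\psi)$ [1]. Fitting the kernel replaces $1+q\psi$ by $(1-q)^{-2\psi}$.

The practical difference is large. At $q=1/2$ the noise band is about $[0.04,\,6.0]$, against $[0.09,\,2.9]$ for Marčenko–Pastur. The realised variance is $9.5$ times the predicted one, against $4$. On the other hand, the out-of-sample variance diverges only logarithmically as $q\to1$, and it falls below the Wishart value for $q$ above about $0.72$.

When $p=o(N)$, the limiting spectral law in (a) also holds for ordinary least squares, which omits the first $p$ terms of (2). The Gram matrix of the vectors $(r_t,\dots,r_{t-p})$ and its inverse then change by rank at most $p$. The coefficients of $F=\hat D^{-1}\hat A$ form the first block row of that inverse, so $\hat S^{-1}=F(z)^*F(0)^{-1}F(z)$ changes by rank at most $3p$.

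## VII. Cleaning the covariance and the influence matrix

For $\hat S$ we keep the eigenvectors and modify the eigenvalues, as Ledoit and Péché did for sample covariances [21]. For $\delta>0$ define
$$\varphi_\delta(\lambda)=\frac{\operatorname{Im}\big[\psi_{\hat S}(\zeta)\,e^{-2\gamma\psi_{\hat S}(\zeta)}\big]}{\operatorname{Im}\operatorname{tr}(\zeta-\hat S)^{-1}},\qquad\zeta=\lambda-i\delta .\tag{24}$$
This is a smoothed form of the rule obtained by replicas in [22] for free multiplicative noise, applied to the noise identified above.

The influence matrix is not symmetric, so we allow more general corrections. In standardised units, put
$$a=D^{-1/2}A(z)D^{1/2},\qquad\hat a=\hat D^{-1/2}\hat A(z)\hat D^{1/2}.$$
Thus $1-a$ is the influence matrix at frequency $z$. Fix a degree $d\ge1$, and let $w$ run over the words of length at most $d$ in a matrix $x$ and its adjoint. The cleaned matrix $\hat a_\beta=\sum_w\beta_w\,w(\hat a)$ has loss
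$$\mathcal L(\beta)=\operatorname{tr}(a-\hat a_\beta)^*(a-\hat a_\beta).$$

**Theorem 3.** *In the regime of Section VI the following statements hold.*

*(a) Suppose that the spectral law of $S$ converges. The loss $\operatorname{tr}(S-\varphi(\hat S))^2$ has a limit $\mathcal E(\varphi)$ for every continuous real function $\varphi$, and a limit $\mathcal E_\delta$ for $\varphi=\varphi_\delta$. Moreover, $\lim_{\delta\to0}\mathcal E_\delta=\inf_\varphi\mathcal E(\varphi)$.*

*(b) There is a quadratic function $\hat{\mathcal L}$, computed from $\hat a$ and $q$ alone, such that $\hat{\mathcal L}-\mathcal L\to0$ uniformly on bounded sets. Its minimiser on any fixed ball therefore has asymptotically the smallest loss on that ball.*

*Proof.* (a) Take the trace of the identity (20) against $S$. This gives $\zeta\operatorname{tr}S(\zeta-\hat S)^{-1}-\zeta_0\psi_S(\zeta_0)\to0$. Since $\zeta=\zeta_0+O(1)$, Rouché's theorem shows that every large $\zeta$ arises from some $\zeta_0$. For such $\zeta$,
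$$\operatorname{tr}S(\zeta-\hat S)^{-1}-\psi_{\hat S}(\zeta)e^{-2\gamma\psi_{\hat S}(\zeta)}\to0 .\tag{25}$$
Both terms are analytic and locally bounded off the real axis. By Vitali's theorem, applied along almost surely convergent subsequences, (25) holds there locally uniformly.

Let $(\lambda_i,u_i)$ be the eigenpairs of $\hat S$. The measure $N^{-1}\sum\delta_{\lambda_i}$ tends to a law $\hat\nu$. By (25), the measure $N^{-1}\sum(u_i^*Su_i)\delta_{\lambda_i}$ also has a deterministic limit. Since $S$ is bounded, that limit is $\varphi_*\hat\nu$ for a bounded function $\varphi_*$. Therefore
$$\mathcal E(\varphi)=\text{const}+\int(\varphi-\varphi_*)^2\,d\hat\nu .$$
By (25), $\varphi_\delta$ converges uniformly on compact sets to the ratio of the Poisson integrals of $\varphi_*\hat\nu$ and $\hat\nu$ at height $\delta$. This ratio is bounded by $\|\varphi_*\|_\infty$. By the relative Fatou theorem [23], it tends to $\varphi_*$ at $\hat\nu$-almost every point as $\delta\to0$. Dominated convergence proves (a).

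(b) Put $a_s=G_sa$, so that $\hat a=a_\gamma+O(\varepsilon)$ by Theorem 1. For words of length at most $2d$, let $m_s(w)=\operatorname{tr}w(a_s)$. By (22), the drift of $w(a_s)$ is $(\Delta_{m_s}w)(a_s)$, up to $O_d(1/N)$, where
$$\Delta_mw=\sum_{w=w_1xw_2x^*w_3}m(xw_2x^*)\,w_1w_3+\sum_{w=w_1x^*w_2xw_3}m(w_2)\,w_1x^*xw_3 .$$
This is the closure of trace polynomials under the heat flow, familiar from [18]. Let $y_s(w)=\operatorname{tr}a^*w(a_s)$ for words of length at most $d$. Extend $m$ and $y$ linearly. By Gronwall's lemma they are within $o(1)$ of the solutions of
$$\dot m(w)=m(\Delta_mw),\qquad\dot y(w)=y(\Delta_mw),\qquad y_0(w)=m_0(x^*w).\tag{26}$$

With $m(1)=1$, the first system is triangular: $\dot m(w)$ is a constant multiple of $m(w)$ plus a polynomial in the moments of shorter words. Its flow is therefore polynomial in the initial values and exists for all positive and negative times. Given $m$, the second system is linear.

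Start from the observed moments $\operatorname{tr}w(\hat a)$ and run the first system backwards for time $\gamma$. This gives a consistent estimate $\hat m_0$ of $m_0$. Then run both systems forwards, to obtain a consistent estimate $\hat y_\gamma$ of $y_\gamma$. The function
$$\hat{\mathcal L}(\beta)=\hat m_0(x^*x)-2\operatorname{Re}\sum_w\beta_w\hat y_\gamma(w)+\operatorname{tr}\hat a_\beta^*\hat a_\beta$$
has the required property. ∎

As an example, let $\hat k=1-\hat a$ be the measured influence matrix. Solving (26) for short words shows that its best scalar multiple is asymptotically
$$\Big(1-q\,\frac{\operatorname{tr}\hat a^*\hat a}{\operatorname{tr}\hat k^*\hat k}\Big)\hat k .$$
This shrinkage rule has no adjustable parameter.

All these results concern a fitting window much longer than the true memory, just as the Marčenko–Pastur law concerns returns taken over such a window. An observer who knew $\ell$ could use fewer lags and make $q$ small. The theorems measure the cost of keeping the window long, and show how to correct for it. We have not treated a memory comparable to $p$, a bounded number of assets, or non-Gaussian innovations. The last case matters most for financial data. It requires a substitute for the rotational invariance used in Lemma 3.

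## References

1. M. Potters, J.-P. Bouchaud and L. Laloux, *Financial applications of random matrix theory: old laces and new pieces*, arXiv:physics/0507111.
2. S. Pafka and I. Kondor, Physica A **319**, 487 (2003).
3. K. N. Berk, Ann. Statist. **2**, 489 (1974).
4. R. Lewis and G. C. Reinsel, J. Multivariate Anal. **16**, 393 (1985).
5. M. Bhattacharjee and A. Bose, *Large sample behaviour of high dimensional autocovariance matrices*, arXiv:1603.09145.
6. P. Loubaton and A. Rosuel, arXiv:2007.08806.
7. P. Loubaton, *On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices*, arXiv:1405.2006.
8. A. Bykhovskaya and V. Gorin, Ann. Statist. **50**, 1593 (2022); *Asymptotics of cointegration tests for high-dimensional VAR(k)*, arXiv:2202.07150.
9. P. Whittle, Biometrika **50**, 129 (1963).
10. D. Damanik, A. Pushnitski and B. Simon, *The analytic theory of matrix orthogonal polynomials*, arXiv:0711.2703.
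11. E. S. Meckes and M. W. Meckes, *Spectral measures of powers of random matrices*, arXiv:1210.2681.
12. R. J. Duffin and J. J. Eachus, Bull. Amer. Math. Soc. **48**, 850 (1942).
13. R. Killip and I. Nenciu, *Matrix models for circular ensembles*, arXiv:math/0410034.
14. F. Gamboa and A. Rouault, *Operator-valued spectral measures and large deviations*, arXiv:1310.1684.
15. R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009).
16. G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).
17. P. Biane, J. Funct. Anal. **144**, 232 (1997).
18. B. K. Driver, B. C. Hall and T. Kemp, J. Funct. Anal. **265**, 2585 (2013); G. Cébron, J. Funct. Anal. **265**, 2645 (2013).
19. M. Li, J. de Dios Pont, M. Nica and D. M. Roy, *Geometric Dyson Brownian motions and the free log-normal limit for a non-square Gaussian matrix product*, arXiv:2606.30831.
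20. H. Schultz, Probab. Theory Related Fields **131**, 261 (2005).
21. O. Ledoit and S. Péché, Probab. Theory Related Fields **151**, 233 (2011).
22. J. Bun, R. Allez, J.-P. Bouchaud and M. Potters, IEEE Trans. Inform. Theory **62**, 7475 (2016).
23. J. L. Doob, Proc. Natl. Acad. Sci. USA **45**, 215 (1959).
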